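# Globally Convergent GAN Training in Function Space via Latent Updates: A Hamilton–Jacobi Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Wang and Ge viewed GAN training as a primal-dual method whose dual variable is the generated distribution. Their convergence theorem assumes that this distribution follows the dual update, which a generator that moves samples need not do. We give a generator update that does the work of the dual update. The generator is the gradient of a potential and is updated in function space. We backpropagate the discriminator's signal to the latent variable, add that gradient to the generator, and average over a small latent jitter. The rule evaluates the discriminator only at generated samples. Nevertheless, it has no regret against arbitrary non-concave Lipschitz rewards on a compact convex set, because it is a monotone scheme for a Hamilton–Jacobi equation. From an explicit initialization, a variant has regret $O(\omega\sqrt{T\log T})$, where $\omega$ is the Gaussian width of the set. For a smooth kernel discriminator with weight decay, we prove that simultaneous training converges for every data distribution on the set, with small constant step sizes in any ratio. This holds for a class of convex initial potentials that includes almost completely collapsed generators. The squared kernel distances of all iterates have a polynomially bounded sum. If the kernel is characteristic, the generator converges to the optimal transport map from the noise to the data.

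## 1 Introduction

A generative adversarial network (GAN) trains a generator $G$ against a discriminator $D$ (Goodfellow et al., 2014). Let $p_d$ be the data distribution and $p$ the law of $G(z)$ for a latent variable $z$. The generator minimizes, and the discriminator maximizes,

$$
L(D,p)=\mathsf E_{p_d}f_0(D(x))+\mathsf E_{p}f_1(D(x)).\tag{1}
$$

The standard GAN has $f_0(D)=\log(2D)$ and $f_1(D)=\log(2(1-D))$. We call $\phi=-f_1\circ D$ the generator's *reward*.

Chen et al. (2018) observed that (1) is the Lagrangian of a convex program with multiplier $p$. On a finite sample space, their convergence theorem applies when every $p(x)$ is updated in the direction $\phi(x)$. Standard training does something else. Even with unlimited capacity, it performs

$$
G(z)\leftarrow G(z)+\alpha\,(\nabla\phi)(G(z)).\tag{2}
$$

Each sample climbs its own hill, and a distant mode may be missed forever. Chen et al. identified this gap as a source of mode collapse. They proposed a kernel density term to close it, but did not prove that the resulting algorithm converges.

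Finding GAN algorithms with guaranteed convergence was posed as an open problem by Goodfellow (2016). There are local results (Nagarajan & Kolter, 2017; Mescheder et al., 2018), global results for special models (Lei et al., 2020), and global results for densities with an exactly optimal discriminator (Huang & Zhang, 2023). For exact kernel discriminators, global guarantees for (2) rely on special kernels or on conditions along the trajectory (Arbel et al., 2019; Chizat et al., 2026). In general games, simultaneous training can oscillate even with Langevin noise (Mourrat & Pillaud-Vivien, 2026).

Other methods regain convexity by giving the generator a stronger operation. They sample from Gibbs distributions (Krichene et al., 2015; Hsieh et al., 2019), reweight particles or let them jump (Domingo-Enrich et al., 2020; Desai et al., 2026), or call a global optimization oracle (Grnarova et al., 2018; Agarwal et al., 2019; Suggala & Netrapalli, 2020).

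We show that in function space a deterministic generator needs none of these operations. Let $G$ be a gradient field, and replace (2) by

$$
G\leftarrow S_\sigma\big[\,G+\alpha\,\nabla_z(\phi\circ G)\,\big],\tag{3}
$$

where $S_\sigma$ averages over a small perturbation of $z$. The Jacobian of $G$ is symmetric, so the bracket is the first-order expansion of $G\big(z+\alpha(\nabla\phi)(G(z))\big)$. In this sense the discriminator's gradient is added to the generator's input instead of its output.

The closest earlier work concerns the parabolic Monge–Ampère equation (Berman, 2020; Deb et al., 2023). Deb & Liang (2025) study (3) without $S_\sigma$, with $\phi$ the log density ratio, through a no-regret analysis. Their guarantees concern targets with densities and depend on strong convexity and smoothness of the iterated potentials. We allow arbitrary Lipschitz rewards and singular data, and we assume nothing about the potentials after initialization. Latent gradient steps also appear as a training heuristic in Wu et al. (2019). Our main tool is the comparison principle for monotone schemes (Crandall & Lions, 1984; Fahim et al., 2011), which we use with the *reward as the Hamiltonian*.

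Our contributions are the following.

- We prove that (3) has no regret against any sequence of Lipschitz rewards on a compact convex set, under a coverage condition on the initial generator (Theorem 1). On a ball, the rate of its Gaussian variant is optimal up to $\sqrt{\log T}$.
- We deduce global rates, on average over the iterates, against nearly optimal discriminators from any class with uniformly Lipschitz rewards (Theorem 2).
- For smooth kernel discriminators with weight decay and a convex initial potential, we prove last-iterate convergence of simultaneous training (Theorem 3). The data need no density, connected support or isoperimetric inequality, and no separation of time scales is required.

We know of no earlier theorem for simultaneous training of a deterministic generator that covers all compactly supported data and all smooth kernels. Like the theorem of Chen et al., our results are in function space. They count updates of the generator as a function, and do not bound the cost of fitting a network to each update.

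## 2 A Monotone Update for Non-Concave Rewards

Let $\mathcal X\subset\mathbb R^k$ be compact and convex, with $|x|\le B$ on $\mathcal X$, and let $z\sim N(0,I_k)$. The support function and Gaussian width of $\mathcal X$ are

$$
h_{\mathcal X}(y)=\max_{x\in\mathcal X}\langle x,y\rangle,\qquad \omega=\mathsf E\,h_{\mathcal X}(z)\le B\sqrt k .
$$

A potential $\chi:\mathbb R^k\to\mathbb R$ is *admissible* if $\chi(z+y)-\chi(z)\le h_{\mathcal X}(y)$ for all $z,y$. Equivalently, $\chi$ is Lipschitz and $\nabla\chi\in\mathcal X$ almost everywhere. Let $\chi^*(x)=\sup_z\{\langle x,z\rangle-\chi(z)\}$. For a distribution $q$ on $\mathcal X$, define

$$
J(\chi,q)=\mathsf E\,\chi(z)+\mathsf E_q\,\chi^*(x).\tag{4}
$$

This is the semi-dual objective of quadratic optimal transport. It appears only in the analysis. It is nonnegative, since $\chi^*(x)\ge\mathsf E[\langle x,z\rangle-\chi(z)]=-\mathsf E\chi(z)$.

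Our coverage condition on the initial potential is $J(\chi_0,q)<\infty$. The following convex admissible potentials satisfy it for every $q$.

- The choice $\chi_0=h_{\mathcal X}$ has $\chi_0^*=0$ on $\mathcal X$, so $J=\omega$.
- The choice $\chi_0(z)=\max_{x\in\mathcal X}\{\langle x,z\rangle-|x|^2/2\}$ has $J\le\omega+B^2/2$. Its gradient projects $z$ onto $\mathcal X$.
- On the ball of radius $B$, the choice $\chi_0(z)=B(|z|-\rho)_+$ with $\rho\ge0$ has $J\le\omega+B\rho$. Its gradient is zero unless $|z|\ge\rho$, so for large $\rho$ the generator is almost completely collapsed.

Some condition is needed, because (3) leaves a constant generator unchanged.

Define $S_\sigma\chi(z)=\mathsf E_\xi\,\chi(z+\sigma\xi)$. The jitter $\xi$ is either *exponential*, with density proportional to $e^{-|\xi|}$, or standard *Gaussian*. Given rewards $\phi_1,\phi_2,\dots$ and a step size $\alpha>0$, the update is

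$$
\psi_t=S_{\sigma_t}\chi_{t-1},\qquad G_t=\nabla\psi_t,\qquad \chi_t=\psi_t+\alpha\,\phi_t\circ G_t .\tag{5}
$$

Differentiating (5) gives (3). We allow $\sigma_t=0$ when $\phi_t$ is constant. With Gaussian jitter, $G_t$ means $\nabla\psi_t$ followed by projection onto $\mathcal X$. Let $p_t$ be the law of $G_t(z)$, and put

$$
\mathrm{Reg}_T(q)=\sum_{t=1}^T\big(\mathsf E_q\phi_t-\mathsf E_{p_t}\phi_t\big).
$$

**Theorem 1.** *Let $\chi_0$ be admissible and $J=J(\chi_0,q)<\infty$. Let $\phi_t$ be any $\Lambda_t$-Lipschitz functions on $\mathcal X$, possibly depending on $G_1,\dots,G_t$.*

*(a) With exponential jitter and $\sigma_t\ge\alpha\Lambda_t$, all potentials in (5) are admissible, and*

$$
\mathrm{Reg}_T(q)\le\frac J\alpha+\frac{(k+1)\,\omega}{2\alpha}\sum_{t=1}^T\sigma_t^2 .\tag{6}
$$

*(b) Let $T\ge2$ and $\Lambda_t\le\Lambda$. With Gaussian jitter and $\sigma_t=\alpha\Lambda\sqrt{2\log T}$,*

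$$
\mathrm{Reg}_T(q)\le\frac J\alpha+e\,\omega\alpha\Lambda^2T\log T+7\omega\Lambda .\tag{7}
$$

*For $\chi_0=h_{\mathcal X}$ and $\alpha=1/(\Lambda\sqrt{T\log T})$, this is at most $10\,\omega\Lambda\sqrt{T\log T}$.*

**Proof:** The two parts are proved in Appendices 6.1 and 6.2.

The central step in part (a) is the inequality

$$
-\chi_t^*(x)\ \ge\ -\chi_{t-1}^*(x)+\alpha\,\phi_t(x)\qquad\text{for every }x\in\mathcal X.\tag{8}
$$

The dual update of Chen et al. adds $\alpha\phi(x)$ to the probability of $x$. Update (5) adds at least this amount to the score $-\chi^*(x)$, including at points that the generator almost never produces.

The order of part (b) cannot be improved on a ball, apart from the logarithm. This follows from the usual lower bound for experts. The ball contains $2^k$ points at mutual distance at least $B/2$. In every round, place a cone of radius $B/4$ and slope $\Lambda$ at each point, with independent random signs. Every learner earns zero in expectation. By the central limit theorem, the best point earns order $\Lambda B\sqrt{kT}$ in expectation for large $T$.

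## 3 Training GAN via Latent Updates

### 3.1 Global convergence

Let $p_d$ be any distribution on $\mathcal X$, and assume $J=J(\chi_0,p_d)<\infty$. Following Chen et al., training is *dual-driven* if the discriminator is optimized in every round, and *primal-dual-driven* if it takes one gradient step.

For dual-driven training, let $\mathcal D$ be any class of discriminators for which $V(p)=\sup_{D\in\mathcal D}L(D,p)$ is finite. The class need not be convex.

**Theorem 2.** *Suppose $f_1\circ D$ is $\Lambda$-Lipschitz for all $D\in\mathcal D$, and $D_t\in\mathcal D$ satisfies $L(D_t,p_t)\ge V(p_t)-\epsilon$. Run (5) with $\phi_t=-f_1\circ D_t$, under the conditions of either part of Theorem 1. Then*

$$
\frac1T\sum_{t=1}^TV(p_t)-V(p_d)\le\epsilon+\frac{\mathrm{Reg}_T(p_d)}T .
$$

*With the final choice of parameters in Theorem 1(b), the right side is at most $\epsilon+10\,\omega\Lambda\sqrt{(\log T)/T}$.*

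**Proof:** We have

$$
V(p_t)-V(p_d)\le\epsilon+L(D_t,p_t)-L(D_t,p_d)=\epsilon+\mathsf E_{p_d}\phi_t-\mathsf E_{p_t}\phi_t .
$$

Average over $t$. $\square$

For primal-dual-driven training, the discriminator outputs a score $a_w(x)=\langle w,\Psi(x)\rangle$, where $w$ lies in a separable Hilbert space. We make two assumptions.

**(A1)** The feature map $\Psi$ is $C^2$ near $\mathcal X$. On $\mathcal X$, it satisfies $\|\Psi\|\le1$, $\|\partial_u\Psi\|\le\kappa$ and $\|\partial_u^2\Psi\|\le\kappa^2$ for all unit vectors $u$.

**(A2)** As functions of the score, $f_0$ and $f_1$ are concave and $C^2$. They satisfy $f_0(0)=f_1(0)=0$, $f_0'(0)=-f_1'(0)=1$, $|f_1'|\le2$ and $|f_0''|,|f_1''|\le1$.

A Gaussian kernel of any bandwidth satisfies (A1) for some $\kappa$, and the standard GAN satisfies (A2); see Section 4. With weight decay $\lambda\in(0,1]$, the Lagrangian is

$$
L_\lambda(w,p)=\mathsf E_{p_d}f_0(a_w)+\mathsf E_pf_1(a_w)-\tfrac\lambda2\|w\|^2 .
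$$

Weight decay supplies the strict concavity that Chen et al. also assume. The pair $w=0$, $p=p_d$ remains a saddle point. Put $M=2\kappa(1+\kappa B)$. Starting from $w_1=0$, run (5) with exponential jitter and

$$
\phi_t=-f_1\circ a_{w_t},\qquad \sigma_t=\alpha M\|w_t\|,\qquad w_{t+1}=w_t+\eta\,(g_t+\zeta_t).\tag{9}
$$

Here $g_t=\nabla_wL_\lambda(w_t,p_t)$. The gradient noise $\zeta_t$ has conditional mean zero given the past, and $\mathsf E\|\zeta_t\|^2\le v_t<\infty$. Let $m_t=\mathsf E_{p_d}\Psi-\mathsf E_{p_t}\Psi$, so that $\|m_t\|$ is the maximum mean discrepancy (MMD) between $p_t$ and $p_d$.

**Theorem 3.** *Assume (A1) and (A2), and let $\chi_0$ be convex and admissible with $J<\infty$. Take any step sizes*

$$
0<\alpha\le\frac{\lambda}{12\,k\,\omega M^2},\qquad 0<\eta\le\frac\lambda{72}.
$$

*Then, for every $T$,*

$$
\sum_{t=1}^T\mathsf E\|m_t\|^2+\frac{\lambda}{5\eta}\sum_{t=1}^T\mathsf E\|w_t\|^2\ \le\ \frac{J}{\alpha\eta}+64+\frac12\sum_{t=1}^Tv_t .\tag{10}
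$$

*If $\sum_tv_t<\infty$, as with exact gradients, then $w_t\to0$ and $m_t\to0$ almost surely. If in addition the kernel is characteristic, meaning that $p\mapsto\mathsf E_p\Psi$ is injective, then almost surely $p_t\to p_d$ weakly and $G_t$ converges in $L^2$ to the optimal transport map from $N(0,I_k)$ to $p_d$.*

With exact gradients and the largest allowed steps, at most

$$
\big(864\,Jk\omega M^2/\lambda^2+64\big)/\epsilon^2
$$

iterates of the entire run have MMD above $\epsilon$.

A regret bound alone does not exclude cycling. To exclude it, we need to know that the generator slows down when the discriminator is small.

**Lemma 1.** *Let $\chi_0$ be convex and admissible, and use exponential jitter. Suppose each $\phi_t$ is $C^2$ near $\mathcal X$, with $|\nabla\phi_t|\le\Lambda_t$ and $\nabla^2\phi_t\succeq-\beta_tI$ on $\mathcal X$, where $\beta_t\ge0$. If $\sigma_t\ge\alpha(\Lambda_t+B\beta_t)$ for all $t$, then all $\psi_t$ and $\chi_t$ are convex, and*

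$$
\mathsf E_z|G_{t+1}(z)-G_t(z)|\le\omega\,(\sigma_t+k\sigma_{t+1}).
$$

The lemma is proved in Appendix 6.3.

**Proof of Theorem 3:** Since $f_1''\le0$, the rewards in (9) satisfy the hypotheses of Lemma 1 with $\Lambda_t=2\kappa\|w_t\|$ and $\beta_t=2\kappa^2\|w_t\|$. Put $Q=k\omega M^2$, so that $\alpha Q\le\lambda/12$. Write

$$
U=\sum_{t\le T}\mathsf E\|m_t\|^2,\qquad W=\sum_{t\le T}\mathsf E\|w_t\|^2,\qquad y^2=\mathsf E\|w_{T+1}\|^2,\qquad v=\sum_{t\le T}v_t,
$$

with $y\ge0$. By (A1) and (A2),

$$
\|g_t-m_t\|\le(2+\lambda)\|w_t\|\le3\|w_t\| .\tag{11}
$$

*The energy estimate.* Assumption (A2) gives $f_0+f_1\le0$, so $L_\lambda(w_t,p_d)\le-\frac\lambda2\|w_t\|^2$. Strong concavity and $L_\lambda(0,p_t)=0$ give $L_\lambda(w_t,p_t)\ge\langle g_t,w_t\rangle+\frac\lambda2\|w_t\|^2$. Hence

$$
\mathsf E_{p_d}\phi_t-\mathsf E_{p_t}\phi_t=L_\lambda(w_t,p_t)-L_\lambda(w_t,p_d)\ge\langle g_t,w_t\rangle+\lambda\|w_t\|^2 .
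$$

Theorem 1(a) holds along every sample path. Since $(k+1)/2\le k$, it yields

$$
\sum_{t\le T}\mathsf E\langle g_t,w_t\rangle+\lambda W\le J/\alpha+\alpha QW .
$$

By (11), $\|g_t\|^2\le2\|m_t\|^2+18\|w_t\|^2$. Expanding $\|w_{t+1}\|^2$ and summing therefore gives

$$
\sum_{t\le T}\mathsf E\langle g_t,w_t\rangle\ge\frac{y^2}{2\eta}-\eta U-9\eta W-\frac{\eta v}2 .
$$

Combining the last two inequalities and using the step size bounds,

$$
\frac{y^2}{2\eta}+\frac{19}{24}\lambda W\le\frac J\alpha+\eta U+\frac{\eta v}2 .\tag{12}
$$

*The cross term.* As in hypocoercivity arguments (Villani, 2009a), we next track $\langle w_t,m_t\rangle$. Telescoping, and using $\|m_{T+1}\|\le2$,

$$
2y\ge\mathsf E\langle w_{T+1},m_{T+1}\rangle=\sum_{t\le T}\mathsf E\big[\eta\langle g_t,m_t\rangle+\langle w_{t+1},m_{t+1}-m_t\rangle\big].
$$

By (11), $\langle g_t,m_t\rangle\ge\frac12\|m_t\|^2-\frac92\|w_t\|^2$. By Lemma 1 and $\kappa\le M/2$,

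$$
\|m_{t+1}-m_t\|\le\kappa\omega(\sigma_t+k\sigma_{t+1})\le\tfrac12\alpha Q\,(\|w_t\|+\|w_{t+1}\|).
$$

Also, $\sum_{t\le T}\mathsf E\big[\|w_{t+1}\|(\|w_t\|+\|w_{t+1}\|)\big]\le2W+\frac32y^2$. It follows that

$$
\eta U\le4y+\tfrac32\alpha Qy^2+(9\eta+2\alpha Q)W\le4y+\frac{y^2}8+\frac7{24}\lambda W .\tag{13}
$$

*Conclusion.* Add twice (13) to (12). Since $\eta\le1$,

$$
\eta U+\frac5{24}\lambda W\le\frac J\alpha+\frac{\eta v}2+8y-\frac{y^2}{4\eta}\le\frac J\alpha+\frac{\eta v}2+64\eta .
$$

This proves (10).

If $\sum_tv_t<\infty$, then $\sum_t(\|m_t\|^2+\|w_t\|^2)$ is almost surely finite. Every weak limit point of $(p_t)$ then has the same feature mean as $p_d$. For a characteristic kernel, compactness of $\mathcal X$ gives $p_t\to p_d$.

By Lemma 1, $G_t$ is the gradient of a convex function. It is therefore the optimal map from $N(0,I_k)$ to $p_t$ for quadratic cost (Brenier, 1991). Optimal maps from a fixed absolutely continuous source converge in probability when their targets converge weakly in a compact set (Villani, 2009b, Corollary 5.23). The maps are bounded, so they converge in $L^2$. $\square$

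### 3.2 Algorithm Description

> **Algorithm 1** Training GAN via latent updates
>
> **Initialization:** Choose a convex admissible $\chi_0$. Set $\psi_1=\chi_0$ and $w_1=0$.
>
> **For** $t=1,2,\dots$, with generator $G_t=\nabla\psi_t$:
>
> 1. Obtain $w_{t+1}$ by one gradient ascent step on $L_\lambda(\cdot,p_t)$.
> 2. Form the target potential $\chi_t(z)=\psi_t(z)-\alpha f_1\big(a_{w_t}(G_t(z))\big)$.
> 3. Set $\sigma=\alpha M\|w_{t+1}\|$. Holding $\chi_t$ fixed, let $\psi_{t+1}$ minimize $\mathsf E_{z,\xi}\big(\psi(z)-\chi_t(z+\sigma\xi)\big)^2$ over functions $\psi$.

The minimizer in step 3 is $S_\sigma\chi_t$, so this is the method of Theorem 3. Like the algorithm of Chen et al., it regresses on a fixed target. Their target is a density, which must be estimated. Ours is a potential, whose values are available directly. The jitter enters only the regression, and no noise is added to the data or to the generated samples.

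Theorem 1(a), and with it the corresponding case of Theorem 2, tolerates approximation error. Suppose that the stored potential is admissible and equals

$$
\chi_t=\psi_t+\alpha\phi_t\circ G_t+e_t .
$$

Adding $e_t$ raises (4) by at most $\sup e_t-\inf e_t$. Summing the one-step bound (17) then gives (6) with the extra term $\alpha^{-1}\sum_t(\sup e_t-\inf e_t)$.

Such fits cannot be cheap for all rewards. With a fixed reward, Theorem 1 maximizes an arbitrary Lipschitz function, which requires exponentially many evaluations in $k$ in the worst case. The comparison with (2) is that (2) fails even when every update is exact.

### 3.3 How the update avoids mode collapse

We adapt the toy example of Chen et al.

**Claim 1.** *Let $\mathcal X=[0,1]$ and $p_d=\delta_1$. Use the standard GAN with all 1-Lipschitz discriminators taking values in $[\frac14,\frac34]$. Let $\chi_0(z)=(z-\rho)_+$ with $\rho\ge0$, and use exponential jitter with $\sigma_t=4\alpha$.*

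*(a) There is a choice of optimal discriminators for which (2), started from $G_1$, leaves mass at least $\mathsf P(z<\rho)$ in $[0,\frac12)$ forever.*

*(b) For every choice of optimal discriminators, (5) satisfies*

$$
\frac1T\sum_{t=1}^TW_1(p_t,p_d)^2\le8\Big(\frac{\rho+1}{\alpha T}+7\alpha\Big),
$$

*where $W_1$ is the 1-Wasserstein distance.*

**Proof:** An optimal $D$ exists by compactness. The discriminator $\max\{\frac14,D(1)-(1-x)\}$ belongs to the class, agrees with $D$ at $1$, and is nowhere larger. It is therefore also optimal, and it is constant on $[0,\frac12]$. With this choice, no sample in $[0,\frac12)$ ever moves. Since $G_1(z)=\mathsf P_\xi(z+\sigma_1\xi>\rho)<\frac12$ exactly when $z<\rho$, part (a) follows.

For (b), we have $\Lambda=4$, $\omega=1/\sqrt{2\pi}$ and $J=\mathsf E(z-\rho)_++\rho\le\rho+1$. Apply Theorem 2 with (6) and with (14) below. $\square$

The missing mode starts with probability about $e^{-\rho^2/2}$, yet the number of steps needed is only linear in $\rho$.

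The following picture explains why; it is not used in the proofs. For small steps, (5) approximates $\partial_s\psi=\phi(\nabla\psi)$. In one dimension, $G$ then solves the conservation law $\partial_sG=\partial_z\phi(G)$. The latent boundary between two modes $x_-<x_+$ is a shock, with velocity

$$
-\frac{\phi(x_+)-\phi(x_-)}{x_+-x_-}.
$$

The mode with the larger reward gains latent territory, even when $\phi$ is flat around both modes.

## 4 Variants of GANs

Theorem 3 covers the objectives in Table 1. In the first row, the probability output of the discriminator is $D=(1+\tanh a)/2$.

*Table 1: Objectives satisfying (A2).*

| Objective | $f_0(a)$ | $f_1(a)$ |
|---|---|---|
| Standard GAN | $a-\log\cosh a$ | $-a-\log\cosh a$ |
| MMD GAN | $a$ | $-a$ |
| Approximate WGAN of Chen et al., $0\le\epsilon\le\frac12$ | $a-\epsilon a^2$ | $-a$ |

In Theorem 2, all 1-Lipschitz critics with $f_0(D)=D$ and $f_1(D)=-D$ give $V(p)=W_1(p,p_d)$.

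For the standard GAN, take $B=1$ and all 1-Lipschitz discriminators with values in $[\frac14,\frac34]$. Then

$$
V(p_d)=0,\qquad V(p)\ge\tfrac18W_1(p,p_d)^2 .\tag{14}
$$

The first statement follows from $4D(1-D)\le1$, with equality at $D=\frac12$. For the second, let $r$ be a 1-Lipschitz function with $|r|\le1$ and $\mathsf E_{p_d}r-\mathsf E_pr=W_1(p,p_d)$. Choose $D=(1+\tau r)/2$ with $\tau=W_1/4\le\frac12$. Since $\log(1+s)\ge s-s^2$ for $|s|\le\frac12$, we get $L(D,p)\ge\tau W_1-2\tau^2=W_1^2/8$.

Theorem 2 also applies when a fixed decoder follows $G$. It suffices that the composed rewards are $\Lambda$-Lipschitz and that the data are the decoded image of a distribution $q$ on $\mathcal X$ with $J(\chi_0,q)<\infty$. In that case $k$ is the dimension of the code.

## 5 Conclusion

The Lagrangian view of GANs asks the generator to respond to the discriminator at every point, including points that it rarely produces. We have shown that a latent update achieves this through the comparison principle, while evaluating the discriminator only at generated samples. In function space, this gives nearly optimal regret on a ball and global convergence of simultaneous training with regularized kernel discriminators. Two questions remain open: for which data a small network can carry out the regression step, and whether Theorem 3 extends to discriminators that learn their features.

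## 6 Appendix

We write one step of (5) as

$$
\mathcal T\chi=S_\sigma\chi+\alpha\,\phi(\nabla S_\sigma\chi).
$$

A step with $\sigma=0$ only adds a constant, and the one-step bounds below are then immediate. We therefore assume $\sigma>0$.

### 6.1 Proof of Theorem 1(a)

Differentiating the exponential density gives, for any Lipschitz function $r$,

$$
\nabla S_\sigma r(z)=\frac1\sigma\,\mathsf E\big[r(z+\sigma\xi)\,n\big],\qquad n=\frac\xi{|\xi|}.\tag{15}
$$

The same formula holds for bounded measurable $r$. If $\chi$ is admissible, then $S_\sigma\chi$ is admissible and $C^2$. Its gradient lies in $\mathcal X$, so $\mathcal T\chi$ is well defined.

*Monotonicity.* Let $\chi\ge\tilde\chi$ be admissible, and put $r=\chi-\tilde\chi\ge0$. By (15), $|\nabla S_\sigma r|\le S_\sigma r/\sigma$. Hence

$$
\mathcal T\chi-\mathcal T\tilde\chi\ge S_\sigma r-\alpha\Lambda|\nabla S_\sigma r|\ge(1-\alpha\Lambda/\sigma)\,S_\sigma r\ge0 .
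$$

*Admissibility.* The operator $\mathcal T$ commutes with translations and with the addition of constants. Applying it to $\chi(\cdot+y)\le\chi+h_{\mathcal X}(y)$ shows that $\mathcal T\chi$ is admissible.

*The conjugate.* We compare with affine solutions, as in the formula of Hopf (1965). Fix $x\in\mathcal X$ with $\chi^*(x)<\infty$, and let $\ell(z)=\langle x,z\rangle-\chi^*(x)$. This function is admissible and lies below $\chi$. The jitter is centered, so $\mathcal T\ell=\ell+\alpha\phi(x)$. Monotonicity gives $\mathcal T\chi\ge\ell+\alpha\phi(x)$. Equivalently,

$$
(\mathcal T\chi)^*(x)\le\chi^*(x)-\alpha\phi(x),
$$

which is (8).

*The cost of the jitter.* Let $F(y)=\mathsf E\chi(z+y)$. This function is smooth, and Gaussian integration by parts gives

$$
\Delta F(y)=\mathsf E\langle z,\nabla\chi(z+y)\rangle\le\mathsf E\,h_{\mathcal X}(z)=\omega .\tag{16}
$$

Thus $F(y)-\omega|y|^2/(2k)$ is superharmonic. Its average over a sphere centered at the origin is at most its value at the origin. For either radial jitter, this gives

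$$
\mathsf E\,S_\sigma\chi(z)-\mathsf E\,\chi(z)=\mathsf EF(\sigma\xi)-F(0)\le\frac{\omega\sigma^2\,\mathsf E|\xi|^2}{2k}.
$$

For exponential jitter, $|\xi|$ has the Gamma$(k,1)$ law. Hence $\mathsf E|\xi|=k$ and $\mathsf E|\xi|^2=k(k+1)$.

*Summation.* By definition, $\mathsf E\chi_t(z)=\mathsf E\psi_t(z)+\alpha\mathsf E_{p_t}\phi_t$. Combining this with the last two steps gives

$$
J(\chi_t,q)\le J(\chi_{t-1},q)-\alpha\big(\mathsf E_q\phi_t-\mathsf E_{p_t}\phi_t\big)+\tfrac12(k+1)\,\omega\sigma_t^2 .\tag{17}
$$

Sum over $t$ and use $J(\chi_T,q)\ge0$. $\square$

### 6.2 Proof of Theorem 1(b)

With Gaussian jitter the scheme is only approximately monotone, and we bound the defect. Extend each reward to $\mathbb R^k$ by composing it with the projection onto $\mathcal X$. It remains $\Lambda$-Lipschitz. Formula (15) now holds with $\xi$ in place of $n$.

Let $A=\sqrt{2\log T}\ge1$, so that $\sigma=\alpha\Lambda A$. For $s\sim N(0,1)$, integration by parts gives

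$$
\mathsf E[s(s-A)_+]=\mathsf P(s>A)\le\frac1{2T},\qquad\text{and hence}\qquad \vartheta:=\mathsf E(s/A-1)_+\le\frac1{2T}.\tag{18}
$$

*The range of the gradient.* Suppose that $\nabla\chi$ lies almost everywhere in a compact convex set $C$. Put $r=\chi(\cdot+y)-\chi$, so that $-h_C(-y)\le r\le h_C(y)$. Since $\phi$ is $\Lambda$-Lipschitz, for each $z$ there is a vector $b$ with $|b|\le1/A$ such that

$$
\mathcal T\chi(z+y)-\mathcal T\chi(z)=\mathsf E\big[(1+\langle b,\xi\rangle)\,r(z+\sigma\xi)\big].
$$

The weight has mean one, and its negative part has mean at most $\vartheta$. Since $h_C(y)+h_C(-y)\ge0$, the right side is at most $(1+\vartheta)h_C(y)+\vartheta h_C(-y)$.

Consequently $\nabla\chi_t\in C_t$ almost everywhere, where $C_0=\mathcal X$ and

$$
C_t=(1+\vartheta)C_{t-1}+\vartheta(-C_{t-1})\supset\mathcal X .
$$

For $t\le T$, the Gaussian width of $C_t$ is $(1+2\vartheta)^t\omega\le e\omega$. A segment of length $l$ has Gaussian width $l/\sqrt{2\pi}$, so the diameter of $C_t$ is at most $e\sqrt{2\pi}\,\omega\le7\omega$.

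*The conjugate.* Let $\chi=\chi_{t-1}$, and take $x$ and $\ell$ as in Appendix 6.1. The function $r=\chi-\ell$ is nonnegative and $7\omega$-Lipschitz. Fix $z$, and choose a unit vector $u$ with $\langle u,\nabla S_\sigma r(z)\rangle=|\nabla S_\sigma r(z)|$. Put $s=\langle u,\xi\rangle$ and $f(s)=\mathsf E[r(z+\sigma\xi)\mid s]$. Then $f\ge0$ is Lipschitz with constant $K=7\omega\sigma$, and

$$
\mathcal T\chi(z)-\mathcal T\ell(z)\ge S_\sigma r(z)-\alpha\Lambda|\nabla S_\sigma r(z)|=\mathsf E\big[(1-s/A)f(s)\big].
$$

Let $P=\mathsf E[f(s)\mathbf 1\{s\le0\}]$. For $s\ge A$, average $f(s)\le f(s')+K(s-s')$ over a standard normal $s'$ conditioned to be negative. This gives $f(s)\le2P+2Ks$. By (18),

$$
\mathsf E\big[(1-s/A)f(s)\big]\ge(1-2\vartheta)P-\frac{2K}{A}\,\mathsf P(s>A)\ge-\frac{7\alpha\omega\Lambda}T .
$$

Therefore $\chi_t^*(x)\le\chi_{t-1}^*(x)-\alpha\phi_t(x)+7\alpha\omega\Lambda/T$.

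*Summation.* Apply the jitter estimate of Appendix 6.1 with $C_{t-1}$ in place of $\mathcal X$ and $\mathsf E|\xi|^2=k$. Its cost is at most $e\omega\sigma^2/2=e\omega\alpha^2\Lambda^2\log T$ per step. Summing as in (17) proves (7).

For the stated choice of $\chi_0$ and $\alpha$, the bound equals $\omega\Lambda\big((1+e)\sqrt{T\log T}+7\big)$. This is at most $10\,\omega\Lambda\sqrt{T\log T}$ for $T\ge2$. $\square$

### 6.3 Proof of Lemma 1

*Convexity.* Let $\chi$ be convex and admissible. First assume that it is smooth, with bounded derivatives of every positive order. The function $\psi=S_\sigma\chi$ is convex. Write

$$
H=\nabla^2\psi(z)=\mathsf E\,\nabla^2\chi(z+\sigma\xi).
$$

Applying (15) to $\nabla\chi$ gives $0\preceq H\preceq(B/\sigma)I$.

Differentiate $\mathcal T\chi$ twice, and apply (15) to $\nabla^2\chi$ to express the third derivatives of $\psi$. With the derivatives of $\phi$ evaluated at $\nabla\psi(z)$,

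$$
\begin{aligned}
\nabla^2\mathcal T\chi(z)&=\mathsf E\Big[\Big(1+\frac\alpha\sigma\langle\nabla\phi,n\rangle\Big)\nabla^2\chi(z+\sigma\xi)\Big]+\alpha H(\nabla^2\phi)H\\
&\succeq\Big(1-\frac{\alpha\Lambda}\sigma\Big)H-\alpha\beta H^2\\
&\succeq\Big(1-\frac{\alpha(\Lambda+B\beta)}\sigma\Big)H\succeq0 .
\end{aligned}
$$

A general convex admissible $\chi$ is the uniform limit of its mollifications, which satisfy the extra assumption. The operator $\mathcal T$ is monotone and commutes with constants, so it does not increase uniform distances. Hence $\mathcal T\chi$ is convex. Induction gives convexity of all $\psi_t$ and $\chi_t$.

*Movement of the generator.* For smooth convex admissible $\chi$, we have $|(\nabla^2\chi)y|\le|y|\Delta\chi$. By (16),

$$
\mathsf E|\nabla\chi(z+y)-\nabla\chi(z)|\le|y|\int_0^1\mathsf E\,\Delta\chi(z+sy)\,ds\le\omega|y| .
$$

Mollification and dominated convergence extend the outer inequality to every convex admissible $\chi$. Taking $\chi=\chi_t$ and $y=\sigma_{t+1}\xi$, and averaging over $\xi$, gives

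$$
\mathsf E|G_{t+1}-\nabla\chi_t|\le k\omega\sigma_{t+1}.
$$

Finally, $\nabla\chi_t-G_t=\alpha(\nabla^2\psi_t)\nabla\phi_t(G_t)$. Convexity of $\psi_t$ and (16) give

$$
\mathsf E|\nabla\chi_t-G_t|\le\alpha\Lambda_t\,\mathsf E\Delta\psi_t\le\omega\sigma_t .
$$

Adding the two bounds proves the lemma. $\square$
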